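# The constraints that can be embedded in a pairwise kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetry or antisymmetry of a classifier on pairs of objects can be guaranteed by the choice of the kernel, without losing any training set that has the same property. We determine all the constraints for which this is possible. Among the constraints expressed by universally quantified rules on the labels, exactly seventeen can be embedded in a kernel. Moreover, up to a positive weight on each pair, the hypothesis space of such a kernel agrees on every finite set with a model from an explicit list. Replacing kernels by arbitrary convex hypothesis sets produces a new constraint only if that constraint allows exactly one of the two constant labelings. Hence transitivity is the only axiom that a convex model can add to antisymmetry without loss. Unlike antisymmetry, transitivity has a cost: for linear orders on $n$ objects, the best inverse squared margin is of order $n^{5/3}$ among all kernels, and of order $n^3$ among those that embed transitivity. Finally, we extend the antisymmetric classification to arbitrary properties of a fixed finite set of objects, and to relations of every arity.

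## 1. Introduction

When each example of a learning problem is a pair of objects, the labels usually obey known rules. The relation "same person" is symmetric and transitive, and the relation "preferred to" is antisymmetric and often transitive. Weaker rules describe partial orders, comparisons with a threshold, or games with limited intransitivity. The most convenient way to enforce a rule is to build it into the kernel. Training then remains a standard convex problem, and the rule holds on unseen objects even if the training labels are noisy.

Brunner et al. (2012) and Gnecco (2016) showed how to do this for the symmetry and the antisymmetry of a Support Vector Machine (SVM), using balanced and skew-balanced kernels. It is natural to ask how far the method goes: which rules can be built into a kernel, and by which kernels? There is a continuum of candidate rules. Moreover, the kernels of (Gnecco, 2016) may depend on arbitrary group features of the pair, so no algebraic form can be assumed for them.

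**Contributions.** We say that a kernel embeds a constraint if it separates exactly the labelings that satisfy the constraint. We prove the following.

- Exactly seventeen constraints can be embedded in a pairwise kernel, and we identify all the kernels that embed them (Theorem 1).
- A constraint embedded in any convex set of functions is one of these seventeen, provided that it allows both constant labelings or neither. Without this proviso there is a continuum of examples (Theorem 2).
- Embedding transitivity increases the optimal inverse squared margin for linear orders from $\Theta(n^{5/3})$ to $\Theta(n^3)$ (Theorem 3).
- On a fixed finite set of objects, and in every arity, exactly two nontrivial properties of antisymmetric relations have a convex model. For pairs, they are transitivity and strong connectivity (Theorem 4).

The main difficulty is that only the *signs* of the hypotheses are known to be invariant under a renaming of the objects. The hypothesis space itself need not be invariant, so the usual averaging over a group is not available. We show that invariance of the signs nevertheless forces invariance of the space, after a rescaling.

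**Related works.** Symmetric and antisymmetric kernels, and their universality within the corresponding classes of functions, are studied in (Waegeman et al., 2012; Pahikkala et al., 2015; Chau et al., 2022), and for more than two arguments in (Klus et al., 2021). These works construct kernels for a given constraint and do not address the converse question.

Differences of utilities give transitive classifiers (Herbrich et al., 1998). The closest converse is due to Gilboa and Schmeidler (2003), who showed that orders depending linearly on a parameter, and satisfying a diversity condition, come from utilities. This is essentially Corollary 1 below, which concerns one of the seventeen constraints. Ovchinnikov (2005) represents several particular families of preference relations by hyperplane arrangements. We know of no earlier classification of all the families that have such a representation.

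The sign vectors of linear spaces and of convex sets form, respectively, oriented matroids (Björner et al., 1999) and complexes of oriented matroids (Bandelt et al., 2018). Lemma 1 and the contractibility used for Theorem 2 are known in that theory. For general groups, a realizable symmetric sign structure need not have a symmetric realization (Shor, 1991), so our rigidity results depend on the particular action considered. The fixed-point argument for Theorem 2 is borrowed from the work of Kahn et al. (1984) on evasiveness. The two spaces in Theorem 4 are those of the combinatorial Hodge decomposition, which was applied to ranking by Jiang et al. (2011). Optimal margins for other concept classes are studied in (Forster et al., 2003).

**Organization of the paper.** Section 2 defines constraints and their embedding. Section 3 lists the standard models. Section 4 contains the classification, first for kernels and then for convex sets. Section 5 analyzes the margin, Section 6 gives the extension to finite sets and higher arity, and Section 7 concludes. Proofs are collected in the Appendix.

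## 2. Constraints on the labels of ordered pairs

Let $\mathcal O$ be an infinite set of objects. All pairs $(a,b)$ consist of distinct objects. A *labeling* of a finite set $V\subset\mathcal O$ assigns a label $y_{ab}\in\{-1,+1\}$ to every ordered pair of elements of $V$.

A *constraint* $\mathcal P$ specifies a nonempty set $\mathcal P(V)$ of admissible labelings for each finite $V$. Admissibility must be preserved by restriction to subsets and by bijections between finite sets. Every family of universally quantified rules that is satisfiable on all finite sets defines a constraint. Examples of such rules are $y_{ab}=y_{ba}$, $y_{ab}=-y_{ba}$, and "$y_{ab}=y_{bc}=1$ implies $y_{ac}=1$".

A *model* is a set $\mathcal F$ of real functions on ordered pairs, and $\mathcal F|_V$ is the set of their restrictions to pairs in $V$. The model *realizes* a labeling $y$ of $V$ if some $f\in\mathcal F$ satisfies $y_{ab}f(a,b)>0$ for all pairs in $V$. It *embeds* $\mathcal P$ if, for every finite $V$, the labelings it realizes are exactly those in $\mathcal P(V)$.

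A pairwise kernel has the form $K_{ab,cd}=\langle\phi_{ab},\phi_{cd}\rangle$, where $\phi_{ab}$ lies in a Hilbert space and may depend in any way on individual and group features. Its model is the linear space
$$\mathcal F_K:=\{(a,b)\mapsto\langle w,\phi_{ab}\rangle\}.$$
We say that $K$ embeds $\mathcal P$ if $\mathcal F_K$ does. Allowing a bias term amounts to replacing $K$ by $K+1$.

**Remark 1** For a large penalty parameter, the soft margin SVM fits every separable training set. Hence $K$ embeds $\mathcal P$ if and only if both of the following hold:

- whatever the training labels, the trained machine satisfies $\mathcal P$ on every finite set of objects on whose pairs its output is nonzero;
- every admissible labeling can be fitted.

The second requirement says that the kernel imposes nothing beyond $\mathcal P$.

## 3. Preliminaries: the standard models

Let $s$ and $t$ denote arbitrary symmetric and antisymmetric functions of the pair, $u$ and $v$ arbitrary functions of one object, and $\gamma$ an arbitrary constant. Each row of Table 1 then describes a linear space, which we call a *standard model*. In the last row $\lambda$ is fixed.

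Each standard model agrees on finite sets with the model of a kernel. To see this, let $\psi$ be the feature map of a strictly positive definite kernel on $\mathcal O$. Let $K^b$ and $K^s$ be the balanced and skew-balanced kernels with feature maps $\psi(a)\otimes\psi(b)\pm\psi(b)\otimes\psi(a)$. Let $K_\lambda$ have feature map $\psi(a)+\lambda\psi(b)$, and let $K_\infty$ have feature map $\psi(b)$. The model of a sum of kernels is the sum of their models, which gives the third column.

In the last column, $\{a,b\}$ is a positive or negative *tie* if $y_{ab}=y_{ba}=1$ or $y_{ab}=y_{ba}=-1$. Otherwise it carries a *strict preference*. These descriptions follow from theorems of the alternative and classical representation theorems, and are not needed in the classification.

| No. | $f(a,b)$ | Kernel | Constraint |
|---|---|---|---|
| 1 | $s_{ab}+t_{ab}$ | $K^b+K^s$ | none |
| 2 | $s_{ab}$ | $K^b$ | symmetry |
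| 3 | $t_{ab}$ | $K^s$ | antisymmetry |
| 4 | $t_{ab}+\gamma$ | $K^s+1$ | all ties have the same sign |
| 5 | $t_{ab}+u_a+u_b$ | $K^s+K_1$ | no closed walk alternates positive and negative ties |
| 6 | $s_{ab}+u_a-u_b$ | $K^b+K_{-1}$ | no cycle of strict preferences |
| 7 | $u_a+v_b$ | $K_0+K_\infty$ | off-diagonal part of a Ferrers relation |
| 8 | $u_a-u_b$ | $K_{-1}$ | linear order |
| 9 | $u_a+u_b$ | $K_1$ | threshold graph |
| 10 | $u_a-u_b+\gamma$ | $K_{-1}+1$ | semiorder, or complement of one |
| 11 | $u_a$ | $K_0$ | label depends on the first object only |
| 12 | $u_b$ | $K_\infty$ | label depends on the second object only |
| 13 | $\gamma$ | $1$ | constant label |
| 14–17 | $u_a+\lambda u_b$ | $K_\lambda$ | one for each of the four intervals of $\lambda\in\mathbb R\setminus\{-1,0,1\}$ |

Table 1: The standard models.

## 4. Two ways to embed a constraint

### 4.1 Use of a kernel

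For $A\subset\mathbb R^N$, let $\operatorname{sgn}A\subset\{-1,0,1\}^N$ be the set of sign vectors of its elements. A sign vector is *full* if it has no zero entry. A signed permutation $g$ of the coordinates is a *sign symmetry* of $A$ if $\operatorname{sgn}(gA)=\operatorname{sgn}A$. The first lemma recovers all sign vectors from the full ones, and the second serves as a substitute for averaging.

**Lemma 1** *Let $A,A'\subset\mathbb R^N$ be relatively open convex sets with the same nonempty set of full sign vectors. Then $\operatorname{sgn}A=\operatorname{sgn}A'$. If they are linear subspaces, then also $\operatorname{sgn}A^\perp=\operatorname{sgn}A'^\perp$ and $\dim A=\dim A'$.*

**Lemma 2** *Let $g$ be a sign symmetry of a nonempty convex set $A$. Let $Z$ be the set of coordinates $i$ such that $(gf)_i=-f_i$ for all $f\in\mathbb R^N$. Then some element of $A$ vanishes on $Z$.*

A sign symmetry $g$ is inherited by the projection of $A$ onto a $g$-invariant set of coordinates. It is also inherited by the subset of $A$ obtained by prescribing a $g$-invariant sign pattern on such a set. Thus Lemma 2 can be applied while keeping invariant signs that have already been obtained.

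The following is our main result.

**Theorem 1**

(a) *A linear model $\mathcal F$ embeds some constraint if and only if there are weights $\rho_{ab}>0$ and a standard model $\mathcal M$ such that*
$$\mathcal F|_V=\{\rho f: f\in\mathcal M|_V\}\quad\text{for every finite }V\subset\mathcal O.$$

(b) *Exactly seventeen constraints, including the vacuous one, can be embedded in a pairwise kernel. They are those of Table 1.*

**Corollary 1** *A kernel embeds the linear order constraint if and only if $\phi_{ab}=\rho_{ab}(\xi_a-\xi_b)$, with $\rho_{ab}>0$ and with affinely independent vectors $\xi_a$.*

**Remark 2** Gnecco (2016, Remark 1) discusses whether group features can be reduced to individual ones. For constraints 7–17, Theorem 1 shows that the reduction is forced: apart from the positive factor $\rho_{ab}$, the feature vector is a sum of one term for each object. Among the other rows, row 6 may be of practical interest, since it allows arbitrary ties and still excludes cycles of strict preferences.

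**Remark 3** Theorem 1 does not follow by summing the renamed copies of $\mathcal F$. For instance, take $\rho_{ab}(u_a-u_b)$ with symmetric weights that are not all equal on some triangle. This model realizes only linear orders, but the sum of its renamed copies realizes a cycle on that triangle.

### 4.2 Use of a convex hypothesis set

A constraint can also be imposed by adding convex conditions to the training problem, such as triangle inequalities or positive semi-definiteness. The model is then a convex set. We say that $\mathcal P$ *allows* the constant labeling $+1$, or $-1$, if that labeling is admissible on every finite set.

**Theorem 2**

(a) *Let a convex model $\mathcal F$ embed $\mathcal P$. The following are equivalent:*

  (i) *$\mathcal P$ allows both constant labelings or neither;*

  (ii) *the linear span of $\mathcal F$ embeds $\mathcal P$;*

  (iii) *$\mathcal P$ is one of the seventeen constraints of Table 1.*

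(b) *There is a continuum of constraints that imply symmetry, allow exactly one constant labeling, and are embedded in convex models.*

A constraint that implies antisymmetry allows neither constant labeling. In Table 1, only rows 3 and 8 imply antisymmetry, and only rows 2, 9 and 13 imply symmetry. This gives the next result.

**Corollary 2** *Let $\mathcal P$ be embedded in a convex model.*

(a) *If $\mathcal P$ implies antisymmetry, then it is either antisymmetry itself or the linear order constraint.*

(b) *If $\mathcal P$ implies symmetry and allows both constant labelings, then it is constraint 2, 9 or 13. In particular, no convex model embeds the constraint of being an equivalence relation.*

## 5. Analysis of the margin

Fix $V\subset\mathcal O$ with $n\ge4$ elements, and consider kernels normalized by $K_{ab,ab}\le1$. Define
$$M_V(K):=\max_{y}\ \min\{\|w\|^2:\ y_{ab}\langle w,\phi_{ab}\rangle\ge1\text{ for all pairs in }V\},$$
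where $y$ ranges over the linear orders of $V$. This is the worst inverse squared margin, the quantity that appears in the mistake bound of the kernel perceptron.

Replacing $\phi_{ab}$ by $(\phi_{ab}-\phi_{ba})/2$ never increases $M_V(K)$, so antisymmetry can be imposed at no cost. The same is not true of transitivity.

**Theorem 3**

(a) *The infimum of $M_V(K)$ over all normalized kernels is $\Theta(n^{5/3})$.*

(b) *The infimum over the normalized kernels that embed the linear order constraint is $\Theta(n^3)$.*

The order in (a) is attained by a utility difference kernel with one extra coordinate for each unordered pair.

## 6. Extension to a fixed set of objects and to higher arity

When the objects are fixed in advance, one may also wish to impose properties that are not inherited by subsets, such as the existence of an object that beats all the others. In the antisymmetric case we can treat all such properties, for any number of arguments.

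Let $2\le r<n$, and let $\mathcal C$ be the space of real functions of $r$ distinct objects from $[n]=\{1,\dots,n\}$ that change sign when two arguments are exchanged. We use one coordinate for each $r$-set, so that renamings act as signed permutations. Let $\mathcal B\subset\mathcal C$ consist of the functions
$$f(a_1,\dots,a_r)=\sum_{i=1}^r(-1)^i u(a_1,\dots,\widehat{a_i},\dots,a_r)$$
with $u$ antisymmetric. Its orthogonal complement $\mathcal Z$ consists of the functions with $\sum_{x\notin T}f(T,x)=0$ for every $(r-1)$-tuple $T$.

**Theorem 4** *Let $\mathcal F\subset\mathcal C$ be convex, and suppose that its set of full sign vectors is nonempty and invariant under renaming of the objects. Then $\mathcal F$ has the same full sign vectors as its linear span. This span is $\mathcal C$, $\rho\mathcal B$ or $\rho\mathcal Z$, where $\rho$ is a positive function on $r$-sets.*

For $r=2$, the full sign vectors of $\mathcal B$ are the transitive tournaments. Those of $\mathcal Z$ are the tournaments that carry a positive circulation, that is, the strongly connected ones.

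## 7. Conclusions

We have found all the constraints that can be embedded in a pairwise kernel, together with all the kernels that embed them. For preference relations, neither group features nor additional convex conditions lead beyond antisymmetry and linear orders.

The classification concerns exact embedding. It does not describe models that enforce a constraint while losing some admissible labelings. Two further cases remain open: the convex models of constraints that allow exactly one constant labeling, and symmetric relations with more than two arguments.

## Appendix: Proofs

We use Stiemke's theorem in the following form. For a subspace $L\subset\mathbb R^N$, a sign vector $X$ lies outside $\operatorname{sgn}L^\perp$ if and only if some $f\in L$ satisfies $X_if_i\ge0$ for all $i$, with at least one strict inequality.

**Proof of Lemma 1.** We first show by induction on $N$ that a convex set $\Pi\subset\mathbb R^N$ contains $0$ whenever its set of full sign vectors is nonempty and closed under negation. The case $N=0$ is trivial.

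Vectors without zero entries are dense in $\Pi$. Hence the full sign vectors of its projection onto the first $N-1$ coordinates are the restrictions of those of $\Pi$. By induction, some $f\in\Pi$ vanishes on these coordinates. If $f_N=0$ we are done, so assume without loss of generality that $f_N>0$.

Moving slightly from $f$ within $\Pi$ shows that $(T,+1)\in\operatorname{sgn}\Pi$ for every full sign vector $T$ of the projection. By negation, $(T,-1)\in\operatorname{sgn}\Pi$ for every such $T$. Induction therefore applies to the projection of $\Pi\cap\{h_N<0\}$, and gives $f'\in\Pi$ that vanishes on the first $N-1$ coordinates and has $f'_N<0$. A convex combination of $f$ and $f'$ is zero.

Now let $f\in A$ have sign vector $X$ and zero set $Z$. Let $\Pi$ be the projection onto $Z$ of $\{h\in A:\operatorname{sgn}h=X\text{ off }Z\}$, and define $\Pi'$ in the same way from $A'$. These two sets have the same full sign vectors. For $h\in A$ and small $\varepsilon$, both $f\pm\varepsilon(h-f)$ belong to $A$. So those full sign vectors form a nonempty set closed under negation. Thus $0\in\Pi'$, which means that $X\in\operatorname{sgn}A'$. The reverse inclusion is symmetric.

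The statement on orthogonal complements follows from Stiemke's theorem. Finally, $\dim A$ is the largest size of a set of coordinates that supports no nonzero vector of $A^\perp$. ∎

**Proof of Lemma 2.** Choose $f\in A$ with the fewest nonzero entries in $Z$, and choose $f'\in A$ with $\operatorname{sgn}f'=\operatorname{sgn}(gf)$. On $Z$, the two vectors have the same zeros and opposite signs elsewhere. If $f$ had a nonzero entry in $Z$, a convex combination of $f$ and $f'$ would have fewer. ∎

**Proof of Theorem 1.** (a) Sufficiency is clear, because the standard models are invariant under renaming and positive weights do not change signs.

For necessity, let $\phi_{ab}$ denote evaluation at $(a,b)$, regarded as a linear functional on $\mathcal F$. It is nonzero because admissible labelings exist. A *relation* is a finite linear dependence among these functionals. By Lemma 1, renaming the objects preserves the sign vectors of the spaces $\mathcal F|_V$, the sign vectors of relations, and ranks. If $\tau_{aa'}$ exchanges $a,a'\in V$, then both $\tau_{aa'}$ and $-\tau_{aa'}$ are sign symmetries of $\mathcal F|_V$. Applied to $-\tau_{aa'}$, Lemma 2 produces zeros on all pairs that avoid $a$ and $a'$.

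For distinct $a,a',b,b'$, consider relations of the form
$$\mu_1\phi_{ab}+\mu_2\phi_{a'b'}=\mu_3\phi_{ab'}+\mu_4\phi_{a'b},\qquad \mu_1,\dots,\mu_4>0. \tag{1}$$
Such a relation exists either for all quadruples or for none.

*Case 1: the relations (1) exist.* We show in four steps that $\mathcal F$ is a rescaling of one of the models 7–17.

*Step 1: rows and columns.* Call $\{\phi_{ab}\}_{b}$ the row of $a$, and $\{\phi_{ab}\}_{a}$ the column of $b$. Suppose that $\phi_{ab}$ and $\phi_{ab'}$ are not positive multiples of each other. By invariance, this then holds for all distinct $a,b,b'$. Some $f$ has $f(a,b)>0>f(a,b')$. By Lemma 2 with $-\tau_{bb'}$, we may also require $f$ to vanish on any finite set of other entries of the row. Since $b'$ can be chosen outside that set, the row is linearly independent.

Thus either all rows are independent, or each row consists of positive multiples of one vector. The same holds for columns. If $\phi_{ab}=\rho_{ab}\xi_a$ with $\rho>0$, the alternative for columns gives model 11 or 13. Exchanging rows and columns gives model 12 or 13. From now on, all rows and all columns are independent.

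*Step 2: products.* Let $P,Q$ be disjoint finite sets with at least two elements each. Fix $a_0\in P$ and $b_0\in Q$, and consider the cross $(\{a_0\}\times Q)\cup(P\times\{b_0\})$.

A nontrivial relation on the cross would have to involve some $(a,b_0)$ with $a\ne a_0$. Renaming $a$ to each unused object in turn would place infinitely many vectors of one column in a fixed finite-dimensional space, which is impossible. So the cross is independent. By (1) it spans all the functionals of $P\times Q$. The restriction of $\mathcal F$ to $P\times Q$ therefore has dimension $|P|+|Q|-1$.

For $a\neq a_0$, take the function in this restriction that equals $1$ at $(a,b_0)$ and vanishes on the rest of the cross. By (1), it is positive on row $a$ and zero elsewhere. Since $a_0$ is arbitrary, every row has such a function $g_a$. Likewise every column has one, say $h_b$.

These $|P|+|Q|$ functions satisfy a nontrivial identity $\sum_ax_ag_a=\sum_bz_bh_b$. Evaluating it gives
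$$x_ag_a(a,b)=z_bh_b(a,b)=:\rho_{ab}.$$
Hence all the $x_a$ and $z_b$ have the same nonzero sign, which we take to be positive. Comparing dimensions, the restriction of $\mathcal F$ to $P\times Q$ is exactly $\{\rho_{ab}(u_a+v_b)\}$. The functions supported on a given row or column form a line, so $\rho$ is unique up to a common factor.

*Step 3: global weights.* If two pairs $e,e'$ lie in a common product as in Step 2, put $R(e,e'):=\rho_{e'}/\rho_e$. This ratio does not depend on the product. Indeed, given $P_1\times Q_1$ and $P_2\times Q_2$, form $P_0\times Q_0$ from the objects of $e,e'$ and two unused objects on each side. Then apply uniqueness inside $(P_i\cup P_0)\times(Q_i\cup Q_0)$ for $i=1,2$.

For arbitrary $e,e'$, choose a pair $e_0$ disjoint from both, and consider $R(e_0,e')/R(e_0,e)$. If $e_1$ is disjoint from all three, then $R(e_1,e)=R(e_1,e_0)R(e_0,e)$, and likewise for $e'$. So the quotient does not depend on $e_0$. It extends $R$ and is multiplicative, hence it equals $\rho_{e'}/\rho_e$ for a single positive function $\rho$ on all pairs.

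Divide $\mathcal F$ by $\rho$. Then (1) holds with all coefficients equal to one, so $\phi_{ab}-\phi_{a'b}$ does not depend on $b$. These differences sum to zero around every triangle $a,a',a''$, and therefore have the form $\xi_a-\xi_{a'}$. It follows that
$$\phi_{ab}=\xi_a+\eta_b. \tag{2}$$
By Step 1, each of the families $(\xi_a)$ and $(\eta_b)$ is affinely independent.

*Step 4: the link between $\xi$ and $\eta$.* For distinct $a,a',b,d$, consider
$$\phi_{ab},\quad\phi_{a'b},\quad\phi_{da},\quad\phi_{da'}. \tag{3}$$

Suppose first that these are independent. Take a finite $V$ containing $a,b,d$, with $|V|\ge4$, and take $a'\notin V$. Some $f$ has signs $(+,-,0,0)$ on (3). By Lemma 2 with $-\tau_{aa'}$, we may also require $f=0$ on the pairs in $V\setminus\{a\}$. Write $f(x,z)=u_x+v_z$. Then $u$ and $v$ are constant on $V\setminus\{a\}$, and we may take both constants to be zero. Thus $u_a>0$ and $v_a=0$, so $\mathcal F|_V$ contains the indicator of row $a$. The signs $(0,0,+,-)$ give the indicator of column $a$. This is model 7.

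Suppose instead that the vectors (3) are dependent, which then holds for all quadruples. Let $W$ be the span of $\xi_a,\xi_{a'},\eta_a,\eta_{a'}$. Choose $d$ with $\xi_d\notin W$, and then $b\ne d$ with $\eta_b\notin W+\mathbb R\xi_d$. In a relation among (3), the first two coefficients must sum to zero, and so must the last two. Hence
$$\eta_a-\eta_{a'}=\lambda_{aa'}(\xi_a-\xi_{a'}),\qquad\lambda_{aa'}\ne0.$$
Summing around triangles and using affine independence shows that $\lambda_{aa'}$ is a constant $\lambda$. So, for some vector $\zeta$,
$$\phi_{ab}=\xi_a+\lambda\xi_b+\zeta.$$

For $|V|\ge3$, let $S_V$ be the span of the $\phi_{ab}$ with $a,b\in V$. It contains the space $D_V$ spanned by the differences $\xi_a-\xi_{a'}$ in $V$, which has dimension $|V|-1$, and it is generated by $D_V$ together with any one $\phi_{ab}$.

If $\dim S_V=|V|$ for all such $V$, then $\mathcal F|_V$ is the whole space $\{u_a+\lambda u_b+\gamma\}$. This is model 10 when $\lambda=-1$. For other $\lambda$ the constant can be absorbed in $u$, giving model 9 or one of 14–17.

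Otherwise $S_V=D_V$ for some $V$. By invariance of ranks, $S_{V'}=D_{V'}$ for a disjoint set $V'$ of the same size. For $a,b\in V$ and $a',b'\in V'$ we get
$$(\xi_a+\lambda\xi_b)-(\xi_{a'}+\lambda\xi_{b'})\in D_V+D_{V'}.$$
Affine independence forces $1+\lambda=0$. Then $\zeta\in D_V\cap D_{V'}=\{0\}$, and we have model 8.

*Case 2: the relations (1) do not exist.* Let $a,b\in V$ and $a',b'\notin V$. By Stiemke's theorem, some $f$ makes the four numbers
$$f(a,b),\quad f(a',b'),\quad -f(a,b'),\quad -f(a',b)$$
nonnegative and not all zero. The sign symmetries $-\tau_{aa'}$ and $-\tau_{bb'}$ generate a group that permutes these numbers transitively. Adding four functions, we can therefore make all of them positive.

Now apply Lemma 2 on $V\cup\{a',b'\}$, first with $-\tau_{aa'}$ and then with $-\tau_{bb'}$, keeping the signs already obtained. The restriction to $V$ of the resulting function is positive at $(a,b)$ and vanishes outside $\{(a,b),(b,a)\}$.

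Let $L_{ab}(V)\subset\mathbb R^2$ be the space of elements of $\mathcal F|_V$ supported on these two pairs. It is nonzero and decreases as $V$ grows, so it stabilizes at a nonzero space $L_{ab}$. The sign vectors of $L_{ab}$ do not depend on the pair and are invariant under exchanging the two coordinates. If $L_{ab}=\mathbb R^2$, we have model 1. Otherwise $L_{ab}$ is spanned by $(\rho_{ab},\epsilon\rho_{ba})$, with $\rho>0$ and a common sign $\epsilon$. After division by $\rho$, every $\mathcal F|_V$ contains all symmetric functions if $\epsilon=1$, and all antisymmetric functions if $\epsilon=-1$.

Let $\mathcal G$ consist of the functions $f(a,b)-\epsilon f(b,a)$ with $f\in\mathcal F$. Then $\mathcal F|_V$ is the direct sum of $\mathcal G|_V$ and the space just described. Moreover,
$$\operatorname{sgn}\mathcal G|_V=\{X\in\operatorname{sgn}\mathcal F|_V:\ X_{ba}=-\epsilon X_{ab}\text{ for all pairs}\}.$$
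This set is invariant under renaming, so $\mathcal G$ either is zero or embeds a constraint. If it is zero, we have model 2 or 3. If not, it cannot fall under Case 2, since the argument above applied to $\mathcal G$ would give $L_{ab}=\mathbb R^2$. By Case 1, $\mathcal G$ agrees on finite sets with $\rho'\mathcal M$, where $\mathcal M$ is one of the models 7–17.

All these models except model 8 contain the constants. If $\epsilon=1$, then $\mathcal G$ is antisymmetric, so $\mathcal M$ is model 8 and $\rho'$ is symmetric. If $\epsilon=-1$, then $\mathcal G$ is symmetric, so $\mathcal M$ is not model 8. The constants then show that $\rho'$ is symmetric, and hence $\mathcal M$ is model 9 or 13. Division by a symmetric $\rho'$ preserves both the symmetric and the antisymmetric functions. We obtain models 6, 5 and 4, respectively.

(b) For $p>0$, the substitution $u\mapsto\operatorname{sgn}(u)|u|^p$ shows that $\lambda$ and $\operatorname{sgn}(\lambda)|\lambda|^p$ give the same constraint. So there are at most seventeen constraints, and Section 3 provides a kernel for each.

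By Lemma 1, they may be distinguished by dimensions, sign vectors and relations. On six objects, models 1–8 have dimensions $30,15,15,16,21,20,11,5$, model 13 has dimension $1$, and the others have dimension $6$. Models 2 and 3 clearly differ. Among those of dimension $6$, models 9, 11 and 12 are recognized by the proportionality of $\phi_{ab}$ to $\phi_{ba}$, $\phi_{ab'}$ and $\phi_{a'b}$, respectively.

In the remaining models the only relation among (3) is, up to a factor, $\lambda(\phi_{ab}-\phi_{a'b})=\phi_{da}-\phi_{da'}$, where $\lambda=-1$ for model 10. It reveals the sign of $\lambda$.

- If $\lambda>0$, the equations $f(a,b)=f(b,d)=0$ imply $f(b,a)=(\lambda-1)f(a,d)$, and allow $f(a,d)\ne0$. This separates $\lambda<1$ from $\lambda>1$.
- If $\lambda<0$, a positive tie $\{a,a'\}$ and a negative tie $\{b,b'\}$ can coexist, except in model 10. They imply $(1-\lambda^2)u_a>0>(1-\lambda^2)u_b$, and hence $y_{ab}=\operatorname{sgn}(1-\lambda^2)$. This separates the last three cases. ∎

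**Proof of Corollary 1.** By Theorem 1, the kernel embeds this constraint exactly when, for some $\rho>0$, the vectors $\phi_{ab}/\rho_{ab}$ have the same linear relations as the forms $u_a-u_b$. Fix an object $o$, and put $\xi_o=0$ and $\xi_a=\phi_{ao}/\rho_{ao}$. Those relations give the stated formula, and the absence of further relations is affine independence. The converse is immediate. ∎

**Proof of Theorem 2.** (a) Theorem 1 shows that (ii) implies (iii). Linear models are closed under negation, so (iii) implies (i). To prove that (i) implies (ii), we use two published results.

- Suppose that a topological space is mapped to a finite poset $\Sigma$ so that the preimage of each set $\{Y:Y\ge X\}$ is open and contractible. Then the space is weakly homotopy equivalent to the order complex of $\Sigma$ (McCord, 1966).
- Suppose that a finite group has a normal subgroup of prime-power order with cyclic quotient, and acts simplicially on a finite contractible complex. Then its fixed-point set has Euler characteristic one (Oliver, 1975; see also Kahn et al., 1984).

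Let $V$ have prime cardinality $p$, so large that any constant labeling not allowed by $\mathcal P$ is absent from $\mathcal P(V)$. Let $A$ be the relative interior of $\mathcal F|_V$. Its full sign vectors are the elements of $\mathcal P(V)$. By Lemma 1, $\Sigma:=\operatorname{sgn}A$ is invariant under all permutations of $V$.

Order $\Sigma$ by declaring $X\le Y$ when $Y$ agrees with $X$ on the nonzero entries of $X$. Each set $\{f\in A:\operatorname{sgn}f\ge X\}$ is nonempty, convex and open in $A$. By the first result, the order complex of $\Sigma$ is contractible.

Identify $V$ with $\mathbb Z_p$, and let $\Gamma$ be the group of maps $x\mapsto\alpha x+\beta$ with $\alpha\ne0$. The translations form a normal subgroup of order $p$ with cyclic quotient. The fixed-point set of $\Gamma$ is the order complex of the fixed elements of $\Sigma$. Since $\Gamma$ is transitive on ordered pairs, these elements are constant sign vectors. If $0\notin\Sigma$, then by (i) the fixed-point set is empty or consists of two points. This contradicts the second result.

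Thus $0$ lies in the relative interior of $\mathcal F|_V$. Every finite set is contained in such a $V$, and projections map relative interiors onto relative interiors. So the same holds for every finite set. On each of them, $\mathcal F$ contains a neighborhood of $0$ in its span, and hence has the same sign vectors as its span.

(b) For a nonempty set $S\subset\{3,4,\dots\}$, let $\mathcal P_S$ require that the labeling be symmetric and that its positive pairs contain no cycle with length in $S$. These constraints are distinct, and each allows only the constant labeling $-1$. Let $\mathcal F_S$ be the convex set of symmetric functions whose sum along every cycle with length in $S$ is nonpositive. It realizes only admissible labelings. Conversely, an admissible labeling of $V$ is realized by the function equal to $1$ on its positive pairs and to $-|V|^2$ on all other pairs of $\mathcal O$. ∎

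**Proof of Theorem 3.** (a) Let $(e_a)$ and $(e_{\{a,b\}})$ together form an orthonormal family. Take
$$\phi_{ab}=(e_a-e_b\pm e_{\{a,b\}})/\sqrt3,$$
with opposite signs for the two orders of a pair. The extra coordinates act as slack variables, as in (Freund and Schapire, 1999). Given a linear order with rank function $\pi$, put $\ell=\lceil n^{2/3}\rceil$ and $u_a=\pi(a)/\ell$. Put $t_{ab}=y_{ab}$ if $|\pi(a)-\pi(b)|<\ell$, and $t_{ab}=0$ otherwise. Then $u_a-u_b+t_{ab}$ has margin at least one, and it is represented by a vector with
$$\|w\|^2\le3(n^3/\ell^2+n\ell)\le9n^{5/3}.$$

For the lower bound, let $M=M_V(K)$. First make $\phi$ antisymmetric, as in Section 5. Then replace it by the direct sum of its $n!$ renamed copies, divided by $\sqrt{n!}$. Neither operation increases $M_V$. The new kernel has $K_{ab,ab}=\alpha\le1$ and $K_{ab,ac}=\beta$ with $|\beta|\le1$. It vanishes on disjoint pairs, as one sees by exchanging $a$ and $b$.

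Choose one order for each pair, and let $\nabla$ be the matrix of $u\mapsto(u_a-u_b)$. Then
$$K=\beta\nabla\nabla^\top+(\alpha-2\beta)\mathrm{Id}\preceq\nabla\nabla^\top+3\,\mathrm{Id}.$$
So every function of squared norm at most $M$ for $K$ can be written as $\nabla u+t$ with $\|u\|^2+\|t\|^2/3\le M$. Apply this to a function with margin one.

At least $n/2$ objects have $|u_a|\le\sqrt{2M/n}$. Partition this range into $J\le4\sqrt{2M/n}+1$ intervals of length at most $1/2$. At least $n^2/(8J)-n/2$ unordered pairs fall in a common interval, and each of them has $|t_{ab}|\ge1/2$. Hence
$$12M\ge\frac{n^2}{8\,(4\sqrt{2M/n}+1)}-\frac n2,$$
which gives $M=\Omega(n^{5/3})$.

(b) The feature map $(e_a-e_b)/\sqrt2$, with centered ranks as utilities, gives $M_V\le(n^3-n)/6$.

For the lower bound, write $\phi_{ab}=\rho_{ab}(\xi_a-\xi_b)$ by Corollary 1. Put $d_{ab}=\|\xi_a-\xi_b\|$, and let $\bar d>0$ be its mean over the pairs in $V$. Normalization gives $\rho_{ab}\le1/d_{ab}$. So if $w$ has margin one, the values $u_a=\langle w,\xi_a\rangle$ satisfy $y_{ab}(u_a-u_b)\ge d_{ab}$.

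Some object has mean distance at most $\bar d$ from the others, and at least $n/2$ objects lie within $2\bar d$ of it. Among these, choose $m=\lfloor n/4\rfloor$ disjoint pairs $(a_i,b_i)$. Each has $d_{a_ib_i}\le4\bar d$.

Draw a linear order uniformly at random, and let $w$ be its optimal vector. Any two given objects are consecutive with probability $2/n$. Conditionally on this, the step between them lies between $a_i$ and $b_i$ with probability at least $1/3$. Adding the increments of $u$ along the order gives
$$\mathbb E|u_{a_i}-u_{b_i}|\ge\frac{2}{3n}\binom n2\bar d=\frac{(n-1)\bar d}{3}.$$
On the other hand, the signs $y_{a_ib_i}$ are independent and uniform, so
$$\mathbb E\sum_i|u_{a_i}-u_{b_i}|=\mathbb E\Big\langle w,\sum_iy_{a_ib_i}(\xi_{a_i}-\xi_{b_i})\Big\rangle\le4\bar d\sqrt{m\,M_V(K)}.$$
Therefore $M_V(K)\ge m(n-1)^2/144$. ∎

**Proof of Theorem 4.** *Step 1.* Let $A\subset\mathbb R^m$ be nonempty and convex, with all coordinate permutations as sign symmetries. We claim:

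(α) $A$ contains a vector whose entries all have the same sign, possibly zero;

(β) if $A$ contains a strictly positive and a strictly negative vector, then $0\in A$.

Both are clear for $m=1$, and we use induction on $m$.

For (α), take $f\in A$ with constant sign on its first $m-1$ entries. If $f\ge0$ or $f\le0$, average elements of $A$ that have the permuted sign vectors of $f$. Otherwise, after possibly negating $A$, there are $m$ elements of $A$ forming the columns of a matrix with negative diagonal and positive off-diagonal entries. By the Perron–Frobenius theorem, this matrix has a positive eigenvector $x$ whose entries sum to one. The corresponding convex combination of the columns is a real multiple of $x$.

For (β), take $f\in A$ vanishing on its first $m-1$ entries. If $f\ne0$, then $A$ contains multiples of all the unit vectors, with one common sign. Zero is a convex combination of these and a vector whose entries all have the opposite sign.

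*Step 2.* Let $A$ be a nonempty convex set of antisymmetric functions of $r\ge2$ arguments from $[n]$, with all renamings as sign symmetries. We claim that $0\in A$. We use induction on $n$, for all $r\ge2$ at once, the case $n<r$ being trivial. By induction, the set $A_0$ of elements that vanish on all tuples from $[n-1]$ is nonempty. If $r\ge3$, we conclude by applying induction again to the functions $f(\cdot,n)$ with $f\in A_0$.

If $r=2$, (α) gives $f\in A_0$ with $f(n,\cdot)$ of constant sign. If this sign is zero we are done, so assume without loss of generality that it is positive. By symmetry, for each $a<n$ some $f^a\in A$ has $f^a(a,\cdot)>0$ and vanishes on the pairs avoiding $a$. Their average belongs to $\{f\in A:f(n,\cdot)<0\}$. Induction applied to the projection of this set gives an element of $A_0$ with $f(n,\cdot)<0$. Now (β) gives $0\in A_0$.

By Lemma 1, the claim applies to the relative interior of $\mathcal F$. Hence $\mathcal F$ has the same sign vectors as its span $L\ne\{0\}$, and all renamings are sign symmetries of $L$ and of $L^\perp$.

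*Step 3.* For an $(r-1)$-tuple $T$, let $\delta_T\in\mathcal C$ equal $1$ at each $(T,x)$ and vanish on the $r$-sets not containing $T$. For $S=(a_0,\dots,a_r)$, define $\partial_S\in\mathcal C$ by
$$\langle\partial_S,f\rangle=\sum_{i=0}^r(-1)^if(a_0,\dots,\widehat{a_i},\dots,a_r).$$
The $\delta_T$ span $\mathcal B$, and the $\partial_S$ span $\mathcal Z$ because a simplex is acyclic. We claim that each of these vectors belongs to $\operatorname{sgn}L$ or to $\operatorname{sgn}L^\perp$.

Suppose that $\delta_T\notin\operatorname{sgn}L^\perp$. Stiemke's theorem and a sum over the permutations of $[n]\setminus T$ give $f\in L$ with $f(T,x)>0$ for all $x\notin T$. Group the other $r$-sets by their intersection with $T$. On each group, $f$ is an antisymmetric function of at least two arguments from $[n]\setminus T$. Apply Step 2 to the groups one after another, keeping the signs already obtained. This makes $f$ vanish on all of them, so $\delta_T\in\operatorname{sgn}L$.

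The argument also covers arity one, where there are no other sets. The Hodge star, which passes from an $r$-set to its complement, is a signed bijection of coordinates. It commutes with renamings up to a global sign, and sends $\partial_S$ to $\pm\delta_{[n]\setminus S}$. This proves the claim for $\partial_S$. By symmetry, the alternative that holds is the same for all $T$, and the same for all $S$.

*Step 4.* We show that $\operatorname{sgn}L^\perp$ cannot contain both kinds of vectors. Suppose that it does. Take $f\in L$ and an $r$-tuple $U$ with $f(U)>0$, and write $U_{i\to x}$ for $U$ with its $i$-th entry replaced by $x\notin U$. Applying (α) once for each $i$, we may assume that the sign of $f(U_{i\to x})$ does not depend on $x$.

The relation of type $\delta$ says that a positive combination of $f(U)$ and the numbers $f(U_{i\to x})$, $x\notin U$, is zero. So all the $f(U_{i\to x})$ are negative. The relation of type $\partial_{(x,U)}$ says that $f(U)$ is a positive combination of the $f(U_{i\to x})$, $1\le i\le r$. This is a contradiction.

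The same argument applied to $L^\perp$ shows that $L=\mathcal C$ if $\operatorname{sgn}L$ contains both kinds.

*Step 5.* In the remaining case we may exchange $L$ and $L^\perp$, because $(\rho\mathcal B)^\perp=\rho^{-1}\mathcal Z$. So assume that there are $\delta'_T\in L$ and $\partial'_S\in L^\perp$ with sign vectors $\delta_T$ and $\partial_S$.

Call two $r$-sets $U,U'$ adjacent if they differ in one element, and put $T=U\cap U'$ and $S=U\cup U'$. The supports of $\delta'_T$ and $\partial'_S$ meet only in $U$ and $U'$. Orthogonality gives
$$R(U,U'):=\frac{|\delta'_T(U')|}{|\delta'_T(U)|}=\frac{|\partial'_S(U)|}{|\partial'_S(U')|}.$$
Three mutually adjacent sets have a common $T$ or a common $S$, so the product of $R$ around any triangle is one. The adjacency graph is the graph of a hypersimplex. Its cycles are generated by the boundaries of the two-dimensional faces, which are triangles. Hence $R(U,U')=\rho(U')/\rho(U)$ for some positive $\rho$.

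It follows that $\delta'_T$ is proportional to $\rho\,\delta_T$, and $\partial'_S$ to $\rho^{-1}\partial_S$. Thus $L\supset\rho\mathcal B$ and $L^\perp\supset(\rho\mathcal B)^\perp$, so $L=\rho\mathcal B$. ∎
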